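# Learning Optimal Policies Against Predictors That Simulate the Agent

Claude

*Autonomous unpublished manuscript*

## Abstract

Value-based reinforcement learning agents need not find an optimal policy when the environment responds to their policy. We ask how much experience any agent needs to find one. We consider Newcomblike decision processes with $S$ states and $A$ actions in which, at each step, a predictor may run the agent's policy on up to $k$ states of its choice. The learner knows $k$, may restart, and may change its policy at every step.

For fixed $k\ge1$, we show that an $\varepsilon$-optimal policy can be learned in $\tilde O(S^{k+2}A^{k+1}/\varepsilon^2)$ steps. If the learner is shown the predictor's simulations, then $\tilde O(S^2A^{k+1}/\varepsilon^2)$ steps suffice. The notation hides logarithms and powers of the effective horizon. We prove matching lower bounds when the horizon is at least $\log_2S$ and both $S$ and $1/\varepsilon$ exceed a fixed power of $\log(SA)$. For hidden simulations the match also requires $\varepsilon\le S^{-k/2}$. In this range, finding one good policy is as hard as evaluating all policies, and hiding the simulations costs a factor $S^k$. Our results concern experience only, and the learner is not computationally efficient.

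## 1 Introduction

This paper is about learning to act well among others who can test how one would act. Consider an automated agent that negotiates on behalf of a shop. If the agent is publicly available, a customer can try a few offers on a copy before making a real one. The offer that arrives then depends on what the agent would have done in conversations that never took place. Accepting a low offer may be the best response once it has been made, while a willingness to accept it is what brings it about.

Bell et al. (2021) introduced *Newcomblike decision processes* (NDPs) to model such dependence on the policy. They proved that a value-based agent that is greedy and accurate in the limit can converge only to a *ratifiable* policy, meaning one that is a best response to the environment it induces. Optimal policies need not be ratifiable. They left open how to build learners that handle Newcomblike dynamics well, and suggested two routes: extending value-based methods, and learning value as a function of the policy.

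We study what this task costs when the environment learns about the policy by simulating it. This mechanism is mentioned by Bell et al. (2021, footnote 2) and is studied for known environments by Cooper et al. (2024). We bound the number of simulations per step and assume nothing else about the predictor. It need not be rational, and it may influence rewards and transitions arbitrarily strongly.

**Contributions** In Sect. 2 we give a learner that estimates the value of every policy, using a number of steps that is polynomial for each fixed number of simulations. Sect. 3 contains our main result, a lower bound for all learners. For large enough problems and fine enough accuracy, the two bounds have the same exponents in $S$, $A$ and $\varepsilon$. In Sect. 4 we use this to compare hidden and visible simulations. Proofs are in the appendices.

### 1.1 Predictors That Simulate the Agent

An NDP has $S$ states, $A\ge2$ actions and a discount factor $\gamma\in[0,1)$. A policy $\pi$ assigns a distribution $\pi(\cdot\mid s)$ over actions to each state. When the agent takes action $a$ in state $s$ while following $\pi$, the reward $r\in[0,1]$ and next state $s'$ are drawn from a distribution that depends on $(s,a,\pi)$.

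Fix a distribution of initial states, and write
$$H=\frac1{1-\gamma},\qquad J(\pi)=(1-\gamma)\,\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^tr_t\Big]\in[0,1].$$
A policy $\pi$ is *$\varepsilon$-optimal* if $J(\pi)\ge J^*-\varepsilon$. Here $J^*$ is the supremum of $J$ over all policies, including those that randomise.

**Definition 1.** *An NDP is a $k$-simulation NDP if, for each $(s,a)$, the pair $(r,s')$ is produced by a randomised procedure whose only access to $\pi$ consists of at most $k$ queries. A query names a state $u$ and returns a fresh sample from $\pi(\cdot\mid u)$. Later queries may depend on earlier answers.*

Newcomb's Problem, in the form used by Bell et al., is a $1$-simulation NDP. The predictor samples one action and fills the opaque box if that action is to one-box. Their versions of Death in Damascus and Loss-Averse Rock-Paper-Scissors are also $1$-simulation NDPs. The case $k=0$ is that of Markov decision processes (MDPs).

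### 1.2 Learners

A learner knows $S$, $A$, $k$, $\gamma$ and the initial distribution. At each step it chooses a policy $\pi_t$, to which the environment responds, as in Bell et al. Its action is drawn from $\pi_t$, and it observes the action, the reward and the next state. It may restart from the initial distribution at any time. It eventually outputs a policy.

Simulations are *hidden* if the learner sees nothing more. They are *visible* if it also sees the queries made at each step and their answers. In our example, simulations are hidden when customers run a private copy of the agent. They are visible when each customer's tests are logged by the shop.

Let $N_{\rm hid}$ and $N_{\rm vis}$ be the least number of steps with which some learner, in the respective setting, outputs an $\varepsilon$-optimal policy with probability at least $2/3$ in every $k$-simulation NDP with the given parameters.

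### 1.3 Preliminary Observations

First, consider the event that a procedure queries $u_1,\dots,u_q$, receives $b_1,\dots,b_q$, and then produces an outcome in a given set. Its probability has the form
$$c\prod_{l=1}^q\pi(b_l\mid u_l),\tag{1}$$
where $c\ge0$ does not depend on $\pi$. Transition probabilities are therefore polynomials in $\pi$ of degree at most $k$, and an optimal policy exists. Since queries may be random, a single transition can depend on the whole policy.

Second, some restriction on the environment is needed. A general continuous NDP can pay a reward only near one of the $A^S$ deterministic policies, which forces an exhaustive search.

Third, planning is hard even in a known $1$-simulation NDP with one state. Let the actions be the vertices of a graph, and pay $1$ when the real and the simulated action are adjacent. Then $J^*=1-1/\omega$, where $\omega$ is the clique number (Motzkin and Straus, 1965). We therefore count steps and ignore computation.

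## 2 Learning an Optimal Policy

**Theorem 2.** *Let $k\ge0$ and $\varepsilon,\eta\in(0,1)$. Put*
$$d=A\binom{S(A-1)+k}{k}\le A(SA)^k$$
*if simulations are hidden, and $d=A^{k+1}$ if they are visible. There is a learner whose expected number of steps is*
$$O\!\left((k+1)^4H^5\,\frac{S^2d}{\varepsilon^2}\,\log\frac{SAH}{\varepsilon\eta}\right)$$
*and which, in every $k$-simulation NDP, does the following with probability at least $1-\eta$. It outputs a function $\tilde J$ with $\sup_\pi|\tilde J(\pi)-J(\pi)|\le\varepsilon/3$, and an $\varepsilon$-optimal policy. The implied constant is absolute.*

The learner steers towards states about which it is uncertain. On arrival it adopts a *probe* policy for one step. One probe gives an unbiased estimate, with variance at most $d$, of what would happen at that state under every policy.

These estimates must be accurate for all policies at once. The space of policies has dimension about $SA$, so a direct union bound would lose a factor $A$. We avoid this by showing that a polynomial of low degree is small everywhere once it is small on averages of a few deterministic policies.

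The function $\tilde J$ is a policy evaluation function of the kind that Bell et al. propose at the end of their paper. The learner makes no attempt to concentrate on promising policies, which may look wasteful. The next section shows that, in the worst case and at fine accuracy, little is gained by doing so.

## 3 Lower Bounds

### 3.1 Results

Write $\lambda=\log(SA)$. Both results in this section hold even for learners that may choose the triple $(s,a,\pi)$ freely at every step.

**Theorem 3.** *For each $k\ge1$ there are constants $c,C>0$ such that the following holds. If $S\ge C\lambda^7$, $H\ge\log_2S$ and $\varepsilon\le1/(C\lambda^4)$, then*
$$N_{\rm vis}\ge c\,\frac{S^2A^{k+1}}{\varepsilon^2\lambda^7},\qquad N_{\rm hid}\ge c\,\frac{S^2A^{k+1}}{\varepsilon^2\lambda^7}\,\min\left\{\Big(\frac S{\lambda^7}\Big)^k,\ \frac1{\varepsilon^2\lambda^8}\right\}.$$

At coarse accuracy a simpler argument comes within a factor $S$ of Theorem 2, again up to logarithms and powers of $H$.

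**Proposition 4.** *For each $k\ge1$ there are constants $c,C>0$ such that $N_{\rm hid}\ge c\,(SA)^{k+1}/\varepsilon^2$ whenever $S\ge C$, $H\ge\log_2S$ and $\varepsilon\le1/64$.*

### 3.2 The Hard Problem

Both proofs use the following decision problem, which is formalised in Appendix B.

**The Counterfactual Wager:** You choose one of many tables. Each table has $m$ coins. The croupier simulates you in $k$ situations that you will never face, picks a coin at random, and tosses it. The coin's bias depends on the table, the coin and the results of the simulations. Finally, she simulates you once more, telling the simulation which coin was tossed but not how it landed. You win if the simulation calls the toss correctly.

In an MDP, the agent would see the state reached by the toss before acting. Here the call is fixed by the policy at a different state. The worth of a table is therefore the mean *absolute* bias of its coins. Estimating this quantity requires almost as many tosses as estimating every bias.

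The first $k$ simulations let the agent select among roughly $(SA)^k$ orthogonal settings of the biases. We give every table Gaussian biases in every setting. We then alter their distribution at one table, in one setting. The alteration raises the mean absolute bias and preserves the first $\Theta(\log S)$ moments. It is undetectable until about $m/\varepsilon^2$ tosses' worth of information has been collected on that table and setting. The learner thus gets no early sign of where to concentrate. With about $SA$ tables and $m$ of order $S$, the cost is $SA\cdot(SA)^k\cdot S/\varepsilon^2$, up to logarithms.

## 4 The Cost of Hidden Simulations

For fixed $k$, let $\tilde\Theta$ hide factors that are polynomial in $H$ and $\log(SA/\varepsilon)$.

**Corollary 5.** *Under the assumptions of Theorem 3, $N_{\rm vis}=\tilde\Theta(S^2A^{k+1}/\varepsilon^2)$. If also $\varepsilon\le S^{-k/2}$, then $N_{\rm hid}=\tilde\Theta(S^{k+2}A^{k+1}/\varepsilon^2)$.*

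The lower bounds are those of Theorem 3. For the upper bounds, apply Theorem 2 with $\eta=1/6$ and stop the learner at six times its expected number of steps.

| Environment | Steps needed |
|---|---|
| MDP (Azar et al., 2013, 2017) | $SA/\varepsilon^2$ |
| $k\ge1$ visible simulations | $S^2A^{k+1}/\varepsilon^2$ |
| $k\ge1$ hidden simulations | $S^{k+2}A^{k+1}/\varepsilon^2$ |

Table 1: Sample complexity in the range of Corollary 5, up to logarithms and powers of $H$.

Table 1 separates three costs. Being simulated at all costs a factor $S$. Each simulation costs a factor $A$. Hiding the simulations costs a further factor $S$ for each one.

In an MDP, the experience needed is proportional to the size of a $Q$-table, which is smaller than the transition model by a factor $S$. With hidden simulations this saving disappears, since the transition polynomials have on the order of $S^{k+2}A^{k+1}$ coefficients. No extension of value-based learning can recover the saving on the whole class.

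## 5 Related Work

### 5.1 Learning in policy-dependent environments

Albert and Heiner (2001) and Oesterheld (2018) consider learners that assign values directly to policies. Treating policies as unrelated alternatives requires exponentially many trials in $S$. Harb et al. (2020) learn policy evaluation functions in ordinary environments. Aryal et al. (2026) implement an infra-Bayesian agent for stateless Newcomblike problems. Cooper et al. (2024) relate finite simulation models to polynomials and show that such models approximate continuous dependence on the policy. Their subject is self-locating belief in a known problem, and they do not study learning.

Performative reinforcement learning (Mandal et al., 2023) has essentially the same dependence on the policy as an NDP. Its notion of stability corresponds to ratifiability; see Farina and Perdomo (2026) and Mandal (2026) for recent work on stability without sensitivity assumptions. Jagadeesan et al. (2022) aim at optimality in performative prediction, with general bounds that are exponential in a zooming dimension. Nguyen-Tang and Arora (2024) show that learning against a policy-dependent opponent is hard in general, and give positive results under a consistency condition on its responses. I know of no earlier sample complexity bounds for the class in Definition 1.

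### 5.2 Sample complexity

Theorem 2 builds on established tools. The exploration rule follows reward-free exploration (Jin et al., 2020; Kaufmann et al., 2021). The probes use optimal design (Kiefer and Wolfowitz, 1960) and importance sampling (cf. Kearns et al., 1999). The last step of Lemma 7 is the argument of Ehlich and Zeller (1964).

Moment matching for absolute values goes back to Lepski et al. (1999) and Cai and Low (2011). Valiant and Valiant (2011) establish the related difficulty of estimating $\ell_1$ distance. Perturbing a Gaussian by Legendre polynomials in one hidden direction is an idea of Diakonikolas et al. (2017). Lower bounds that grow as dimension to the power of degree, as in Proposition 4, appear for polynomial bandits in Huang et al. (2021).

Jin et al. (2020) show that MDPs require an extra factor $S$ when the learner must prepare for every reward function. Theorem 3 obtains such a factor with a single known reward function. It also shows that, for adaptive learners, this factor multiplies the cost of searching over tables and settings.

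## 6 Discussion and Further Work

We have seen that optimal policies can be learned from polynomially many steps against any predictor that runs a fixed number of simulations per step. We have also found the exponents of that polynomial in the range of Corollary 5. Showing the learner how it is being tested makes the exponent of $S$ independent of the number of tests.

Several questions remain. For hidden simulations and $\varepsilon>S^{-k/2}$, our bounds can differ by up to a factor $S$. We have not determined the dependence on $H$, and the bounds match only for fixed $k$. Our learner restarts and changes policy in the middle of a run, and we do not bound the reward that it loses while exploring. Finally, it would be valuable to identify natural predictors against which learning is also computationally efficient.

# A Proof of Theorem 2

Let $\Pi$ be the set of policies and let $\kappa=k+1$. The learner replaces each reward $r$ by a Bernoulli variable with mean $r$. This preserves $J$ and Definition 1. An outcome $y=(r,s')$ then lies in a set $Y$ of size $2S$. Let $K(\cdot\mid s,\pi)$ be the distribution of $y$ at state $s$ under $\pi$, averaged over the action.

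**Lemma 6.** *In one step at state $s$, the learner can generate an outcome $y$ and a random polynomial $W$ on $\Pi$, of degree at most $\kappa$, such that for all $\pi$ and all $B\subseteq Y$,*
$$\mathbb E\big[W(\pi)\mathbf 1\{y\in B\}\big]=K(B\mid s,\pi),\qquad|W(\pi)|\le d,\qquad\mathbb E\,W(\pi)^2\le d.$$

*Proof.* Suppose first that simulations are hidden. By (1), $K(B\mid s,\cdot)$ lies in the span of the functions $\pi(a\mid s)p(\pi)$ with $\deg p\le k$. Since $\Pi$ has dimension $S(A-1)$, this space has dimension $d'\le d$. Let $\phi:\Pi\to\mathbb R^{d'}$ list a basis.

The Kiefer–Wolfowitz theorem states that a compact spanning subset of $\mathbb R^{d'}$ carries a finitely supported distribution whose second-moment matrix $\Lambda$ is invertible and satisfies $v^\top\Lambda^{-1}v\le d'$ on the set. Apply it to $\phi(\Pi)$, draw a policy $\tau$ from the resulting distribution, and follow $\tau$ for one step. Put
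$$W(\pi)=\phi(\pi)^\top\Lambda^{-1}\phi(\tau).$$
For $f=\phi^\top\theta$ we have $\mathbb E[W(\pi)f(\tau)]=f(\pi)$, which gives the first claim. Cauchy–Schwarz gives the second. Finally, $\mathbb EW(\pi)^2=\phi(\pi)^\top\Lambda^{-1}\phi(\pi)\le d$.

If simulations are visible, follow the uniform policy. With action $a$ and answered queries $(u_l,b_l)_{l\le q}$, put
$$W(\pi)=A\pi(a\mid s)\prod_{l\le q}A\pi(b_l\mid u_l).$$
The first claim follows from (1). The others follow from $0\le W(\pi)\le A^{k+1}$ and $\mathbb EW(\pi)=1$. ∎

We call such a step a *probe*.

**Lemma 7.** *Let $R=16\kappa^4$, and let $\Pi_R$ be the set of averages of at most $R$ deterministic policies, with repetition allowed. Every polynomial $f$ of degree at most $\kappa$ satisfies $\sup_\Pi|f|\le2\max_{\Pi_R}|f|$.*

*Proof.* Fix $\pi$. Let $\tau_1,\tau_2,\dots$ be i.i.d. deterministic policies with mean $\pi$, and let $\bar\tau_r$ be the average of the first $r$. Expand $f(\bar\tau_r)$ about $\pi$ in the centred variables $\tau_i-\pi$.

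In the term of degree $j\ge1$, group the index tuples by the partition of $\{1,\dots,j\}$ that records which indices coincide. A partition with a singleton block contributes zero in expectation. Any other partition has $b\le j/2$ blocks and contributes a constant times $r(r-1)\cdots(r-b+1)/r^j$. Hence $\mathbb Ef(\bar\tau_r)=p(1/r)$ for a polynomial $p$ of degree at most $\kappa$ with $p(0)=f(\pi)$.

Put $r_0=4\kappa^2$, so that $R=r_0^2$. Let $F=\max_{\Pi_R}|f|$, and let $G$ be the maximum of $|p|$ on $[0,1/r_0]$. Each point of this interval is within $1/r_0^2$ of some $1/r$ with $r_0\le r\le R$, and at those points $|p|\le F$. Markov's inequality for polynomials gives $|p'|\le2\kappa^2r_0G$ on the interval. Thus $G\le F+G/2$, and so $|f(\pi)|\le G\le2F$. ∎

**Lemma 8.** *Fix $\pi$ and a function $b$ from states to $[0,1]$. Suppose that $\tilde K(\cdot\mid s,\pi)$ is within total variation distance $b(s)$ of $K(\cdot\mid s,\pi)$ for each $s$. Let $T$ be an independent time with $\mathbb P(T=t)=(1-\gamma)\gamma^t$ for $t\ge0$. Let $U$ and $\tilde U$ be the means of $b(s_T)$ under $K$ and $\tilde K$, and let $\tilde J(\pi)$ be the value under $\tilde K$. Then $|J(\pi)-\tilde J(\pi)|\le H\tilde U$ and $\tilde U\le2HU$.*

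*Proof.* Couple the two chains maximally until their outcomes first differ. Let $p$ be the probability that this happens at a step $t\le T$. Then $p\le\sum_t\gamma^t\mathbb E\,b(s_t)$, where the expectation may be taken in either chain. So $p\le H\min\{U,\tilde U\}$. Since $J(\pi)=\mathbb E\,r_T$, both $|J(\pi)-\tilde J(\pi)|$ and $|U-\tilde U|$ are at most $p$. ∎

**The learner.** Let $M$ be the least integer such that
$$M\ge324^2\,\frac{H^4Sd\beta}{\varepsilon^2},\qquad\text{where }\beta=\log\frac{8SM\,4^SA^{SR}}{\eta}.$$
After $n\ge1$ probes at $s$, define
$$\hat K(B\mid s,\pi)=\frac1n\sum_{l\le n}W_l(\pi)\mathbf 1\{y_l\in B\},\qquad b(s)=\min\big\{1,12\sqrt{d\beta/n}\big\}.$$
Let $\tilde K(\cdot\mid s,\pi)$ be a probability distribution that minimises $\max_B|\tilde K(B\mid s,\pi)-\hat K(B\mid s,\pi)|$. If $n=0$, let $\tilde K$ be arbitrary and put $b(s)=1$.

In round $i=1,\dots,M$, let $b_i$, $U_i(\pi)$, $\tilde U_i(\pi)$ and $\tilde J_i(\pi)$ be the quantities of Lemma 8 for the current data. The learner does the following.

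1. It computes $u_i=\sup_\pi\tilde U_i(\pi)>0$ and picks $\pi_i$ with $\tilde U_i(\pi_i)\ge u_i/2$.
2. It restarts and follows $\pi_i$ for a fresh geometric number $T$ of steps, reaching a state $s^{(i)}$.
3. It probes at $s^{(i)}$.

At the end it outputs $\tilde J=\tilde J_i$ for a round with the smallest $u_i$, and a policy that maximises $\tilde J$ to within $\varepsilon/3$.

**Analysis.** The successive probes at a state are i.i.d., so we may regard them as drawn in advance. Fix $s$, $B$, $\pi$ and $n\ge d\beta$. By Lemma 6 and Bernstein's inequality, with probability at least $1-2e^{-\beta}$,
$$|\hat K(B\mid s,\pi)-K(B\mid s,\pi)|\le\sqrt{\frac{2d\beta}n}+\frac{4d\beta}{3n}\le3\sqrt{\frac{d\beta}n}.$$
We have $|\Pi_R|\le2A^{SR}$. So with probability at least $1-\eta/2$, this holds for all $s$, $B$, $d\beta\le n\le M$ and $\pi\in\Pi_R$.

On that event, Lemma 7 extends the bound to all of $\Pi$, with $6$ in place of $3$. Passing from $\hat K$ to $\tilde K$ at most doubles the error. When $n<d\beta$ we have $b(s)=1$. Hence Lemma 8 applies to every policy in every round, and gives
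$$\sup_\pi|J(\pi)-\tilde J_i(\pi)|\le Hu_i\le4H^2U_i(\pi_i).\tag{2}$$

Summing over the probes at each state and using Cauchy–Schwarz,
$$\sum_{i\le M}b_i(s^{(i)})\le S+24\sqrt{d\beta SM}.$$
The conditional mean of $b_i(s^{(i)})$ given the earlier rounds is $U_i(\pi_i)$. By Azuma's inequality, with probability at least $1-\eta/2$,
$$\sum_{i\le M}U_i(\pi_i)\le S+24\sqrt{d\beta SM}+\sqrt{2M\log(2/\eta)}\le27\sqrt{d\beta SM}.$$
By (2), the error in the selected round is then at most $108H^2\sqrt{d\beta S/M}\le\varepsilon/3$. The output policy is therefore $\varepsilon$-optimal.

Each round takes $\mathbb ET+1=H$ steps on average. Since $\log d\le\kappa\log(SA)$, we have $\beta=O(\kappa^4S\log(SAH/(\varepsilon\eta)))$. This gives the stated bound on $HM$. ∎

# B The Counterfactual Wager

Assume that $S$ is large and $H\ge\log_2S$. Let $m$ be the power of two with $S/16<m\le S/8$. Let $n$ be a power of two with $kn\le S/4$, and let $\delta>0$. Number the actions $1,\dots,A$.

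**States.** The NDP has the following states.

- A complete binary tree with $m$ leaves, whose root is the initial state. At an internal node, action $1$ leads left and all other actions lead right. A *table* is a pair consisting of a leaf and an action, so there are $mA$ tables.
- $k$ blocks of $n$ *key states*.
- A *toss state* $(j,\sigma)$ for each $j\le m$ and $\sigma=\pm1$.
- A *call state* for each $j\le m$.
- Two absorbing states, *win* and *lose*.

This uses at most $5m+kn+2\le S$ states. Key states, call states and unused states lead to *lose*. The reward is $1$ in *win* and $0$ elsewhere.

**Transitions at a table.** Let $Z$ be an $n\times n$ matrix with entries $\pm1$ and orthogonal rows. For each $l\le k$, the environment queries a uniformly random state $u$ of block $l$ and receives an action $b$. It forms the vector
$$X^{(l)}(v,p)=Z_{vu}\big(\mathbf 1\{b=2p-1\}-\mathbf 1\{b=2p\}\big),\qquad v\le n,\quad p\le\lfloor A/2\rfloor.$$
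Let $X=X^{(1)}\otimes\dots\otimes X^{(k)}$. This vector has $D=(n\lfloor A/2\rfloor)^k$ coordinates, each in $\{0,\pm1\}$. It satisfies $\|X\|^2\le n^k$ and takes at most $(nA)^k$ values.

The unknown parameters are vectors $\xi_{ij}\in\mathbb R^D$, one for each table $i$ and each $j\le m$. At table $i$, the environment draws $j$ uniformly. It then draws a sign $\sigma$ whose mean is $\delta\langle\xi_{ij},X\rangle$, clipped to $[-1/2,1/2]$, and moves to $(j,\sigma)$.

**Transitions at a toss state.** At $(j,\sigma)$, the environment queries the $j$th call state. It reads action $1$ as $+1$ and every other action as $-1$. It moves to *win* if the answer equals $\sigma$, and to *lose* otherwise.

For every $\xi$, this is a $k$-simulation NDP.

**Values.** Let $g(\pi)=\mathbb E_\pi X=\bigotimes_l\mathbb E_\pi X^{(l)}$. Orthogonality of $Z$ gives
$$\|\mathbb E_\pi X^{(l)}\|^2=\frac1n\sum_u\sum_p\big(\pi(2p-1\mid u)-\pi(2p\mid u)\big)^2\le1,$$
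so $\|g(\pi)\|\le1$. Every standard basis vector $e_z$ equals $g(\pi)$ for some $\pi$. Indeed, to select $(v,p)$ in a block, play $2p-1$ where $Z_{vu}=1$ and $2p$ elsewhere.

Let $w_i(\pi)$ be the probability of choosing table $i$, and let $x_j(\pi)\in[-1,1]$ be the mean answer at the $j$th call state. If clipping never takes effect, then
$$J(\pi)=\gamma^{\log_2m+2}\Big(\frac12+\frac\delta2\sum_iw_i(\pi)\,\frac1m\sum_jx_j(\pi)\langle\xi_{ij},g(\pi)\rangle\Big).$$
Define
$$F_i=\max_\pi\frac1m\sum_j|\langle\xi_{ij},g(\pi)\rangle|.$$
By convexity in each block, this maximum is attained at one of the $A^{kn}$ deterministic assignments to the key states.

The quantities $w$, $x$ and $g$ depend on disjoint sets of states, so they can be chosen separately. Also $\gamma^{\log_2m+2}\ge(1-1/H)^H\ge1/4$. Hence, in the absence of clipping,
$$J^*-J(\pi)\ge\frac\delta8\sum_iw_i(\pi)\big(\max_{i'}F_{i'}-F_i\big).\tag{3}$$

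**A neglected table and coordinate.** We treat two cases together: hidden simulations with any $n$, and visible simulations with $n=1$. Consider a learner that takes at most $N$ steps. For a step $t$ at a table, let $g_t=g(\pi_t)$ in the hidden case, and let $g_t$ be the observed value of $X$ in the visible case. In both cases $\|g_t\|\le1$. Put
$$Q_{iz}=\sum_{t\text{ at table }i}g_t(z)^2,$$
and let $E_i$ be the event that the output policy has $w_i>1/2$.

**Lemma 9.** *Let $\mathbb P_0$ be the law of the interaction when $\xi$ is drawn from any fixed distribution. There are a table $i$ and a coordinate $z$ with $\mathbb P_0(E_i)\le0.01$ and $\mathbb E_0Q_{iz}\le2N/(mAD)$.*

*Proof.* The events $E_i$ are disjoint, so at most $100$ of them have probability above $0.01$. At least $mA/2$ tables remain. Now average over these tables and all $z$, using $\sum_{i,z}Q_{iz}\le N$. ∎

# C Proof of Theorem 3

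Let $\mu_0$ be the standard normal distribution, and let $a_0=\sqrt{2/\pi}$ be its mean absolute value. Let $L$ be the least integer with $L\equiv2\pmod4$ and $4^L\ge3200m$. Then $6\le L=O(\lambda)$.

Let $P_L$ be the Legendre polynomial of degree $L$. On $[-1,1]$ it is even, bounded in absolute value by $1$, and orthogonal to all polynomials of lower degree. Define
$$\mu_1(dx)=\mu_0(dx)+\tfrac15P_L(x)\mathbf 1\{|x|\le1\}\,dx.$$

**Lemma 10.** *The measure $\mu_1$ is a probability distribution with $\mu_1\le2\mu_0$ and second moment $1$. Its mean absolute value is $a_0+\Delta$, where $\Delta\ge1/(5L^3)$.*

*Proof.* The normal density exceeds $1/5$ on $[-1,1]$. Together with orthogonality, this gives the first sentence.

Multiply Legendre's equation $((1-x^2)P_L')'=-L(L+1)P_L$ by $x$ and integrate by parts on $[0,1]$. This gives
$$\int_0^1xP_L(x)\,dx=\frac{-P_L(0)}{(L-1)(L+2)}.$$
Since $L\equiv2\pmod4$, we have $-P_L(0)=2^{-L}\binom L{L/2}\ge1/(L+1)$. The claim follows because $\Delta$ is $2/5$ times the integral and $(L^2-1)(L+2)\le2L^3$. ∎

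**Parameters.** Put $\delta=64\varepsilon/\Delta$. Let $n$ be any power of two with
$$n\le c_1S/\lambda^7,\qquad n^k\le c_1/(\varepsilon^2\lambda^8),\tag{4}$$
where $c_1$ is a small constant depending on $k$. The assumptions of the theorem allow $n=1$ if $C$ is large enough. For any prescribed $c_0>0$, a small enough $c_1$ ensures that $kn\le S/4$ and
$$m\Delta^2\ge kn\lambda/c_0,\qquad\delta\,n^{k/2}\le c_0/\lambda.\tag{5}$$
Below, $c_0$ is sufficiently small and $S$ sufficiently large, in terms of $k$ only.

Under $\mathbb P_0$, let all coordinates of all $\xi_{ij}$ be independent with law $\mu_0$. Suppose that a learner succeeds within $N$ steps with probability at least $2/3$ for every $\xi$. Fix the pair $(i,z)$ given by Lemma 9. Define $\mathbb P_1$ in the same way as $\mathbb P_0$, except that the $m$ numbers $\xi_{ij}(z)$, $j\le m$, have law $\mu_1$.

Call $\xi$ *tame* if $\delta|\langle\xi_{i'j},X\rangle|\le1/8$ and $\delta|\xi_{i'j}(z')|\le1/8$ for all $i'$, $j$, $z'$ and all possible $X$. Clipping has no effect when $\xi$ is tame.

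Tameness consists of at most $(SA)^{k+2}$ conditions. Under $\mathbb P_0$, each bounds a centred normal variable whose standard deviation is at most $c_0/\lambda$, by (5). Under $\mathbb P_1$, the probability that a given condition fails is at most doubled, because $\mu_1\le2\mu_0$. So $\xi$ is tame with probability at least $0.99$ under both laws.

**Lemma 11.** *$\mathbb P_1(E_i)>0.6$.*

*Proof.* Fix a table $i'\ne i$ and a vector $g$ with $\|g\|\le1$. The quantity $\frac1m\sum_j|\langle\xi_{i'j},g\rangle|$ has mean at most $a_0$ and is an $m^{-1/2}$-Lipschitz function of standard normal variables. Gaussian concentration, a union bound and (5) give
$$\mathbb P_1\Big(\max_{i'\ne i}F_{i'}>a_0+\frac\Delta4\Big)\le SA\cdot A^{kn}e^{-m\Delta^2/32}\le0.01.$$
Taking $g=e_z$ shows that $F_i\ge\frac1m\sum_j|\xi_{ij}(z)|$. By Lemma 10 and Chebyshev's inequality,
$$\mathbb P_1\big(F_i<a_0+3\Delta/4\big)\le\frac{16}{m\Delta^2}\le0.01.$$
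So with probability at least $0.97$, $\xi$ is tame and $F_i$ exceeds every other $F_{i'}$ by at least $\Delta/2$. For such $\xi$, (3) gives $J^*-J(\pi)\ge4\varepsilon(1-w_i(\pi))$, and every $\varepsilon$-optimal policy has $w_i\ge3/4$. Hence $\mathbb P_1(E_i)\ge0.97\cdot2/3>0.6$. ∎

**Lemma 12.** *Let $q_0=c_0/\lambda$. If $\delta^2\,\mathbb E_0Q_{iz}\le0.01\,q_0m$, then $\mathbb P_1(E_i)<0.1$.*

*Proof.* Write $\xi_{ij}=\zeta_j+\chi_je_z$ with $\zeta_j(z)=0$. Let the *record* consist of the learner's observations, choices and output, together with all coordinates of $\xi$ other than $\chi_1,\dots,\chi_m$. We compare the laws of the record under $\mathbb P_0$ and $\mathbb P_1$.

For a step $t$ at table $i$ with outcome $(j_t,\sigma_t)$, put
$$\theta_t=\delta\langle\zeta_{j_t},g_t\rangle,\qquad v_t=\frac{\sigma_t\,\delta\,g_t(z)}{1+\sigma_t\theta_t}.$$
Let $T_j$ be the set of such steps with $j_t=j$. Let $\mathcal G$ be the event that, for every $j$,
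$$\delta|\langle\zeta_j,X\rangle|\le\frac14\ \text{ for all possible }X,\qquad\Big|\sum_{t\in T_j}v_t\Big|\le\frac18,\qquad\sum_{t\in T_j}v_t^2\le\frac1{16}.\tag{6}$$
This event is determined by the record. Its first condition implies $|\theta_t|\le1/4$, and hence $|v_t|\le2\delta|g_t(z)|\le1$.

*Step 1: $\mathbb P_0(\mathcal G)\ge0.95$.* With probability at least $0.98$, $\xi$ is tame and $\max_j|\chi_j|\le\lambda$. Condition on such a $\xi$. The first condition in (6) then holds.

Consider a step at table $i$, and condition also on the past and on $g_t$. Then $j_t$ is uniform. Given $j_t=j$, the sign $\sigma_t$ has mean $\theta_t+\delta g_t(z)\chi_j$. A sign $\sigma$ with mean $\mu$ satisfies
$$\mathbb E\,\frac\sigma{1+\sigma\theta}=\frac{\mu-\theta}{1-\theta^2}.$$
It follows that the conditional expectations obey
$$\big|\mathbb E[v_t\mathbf 1\{j_t=j\}]\big|\le\frac{2\lambda\delta^2g_t(z)^2}m,\qquad\mathbb E[v_t^2\mathbf 1\{j_t=j\}]\le\frac{4\delta^2g_t(z)^2}m.$$

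On the event $\delta^2Q_{iz}\le q_0m$, the two sums in (6) therefore have compensators of size at most $2\lambda q_0$ and $4q_0$. Both are at most $1/32$. Their martingale parts have increments bounded by $4\delta$ and, on the same event, total conditional variance at most $4q_0$.

Freedman's (1975) inequality states that a martingale starting at $0$, with increments bounded by $b$, ends at absolute value at least $x$ while having total conditional variance at most $V$ with probability at most $2\exp(-x^2/(2V+2bx/3))$. Take $x=1/32$. Since $q_0,\delta\le c_0/\lambda$, this probability is at most $2e^{-2\lambda}$. The union over the $2m$ sums has probability at most $0.01$.

Finally, $\mathbb P_0(\delta^2Q_{iz}>q_0m)\le0.01$ by Markov's inequality. Adding the failure probabilities proves the claim.

*Step 2: on $\mathcal G$, the likelihood ratio $d\mathbb P_1/d\mathbb P_0$ of the record is at least $0.99$.* Given the past, the learner's choices do not depend on $\chi$. Nor does any observation other than the signs at table $i$. As a function of $\chi$, the likelihood of the record is thus proportional to $\prod_j\ell_j(\chi_j)$, where $\ell_j>0$ is the product of the conditional probabilities of the signs $\sigma_t$, $t\in T_j$. The $\chi_j$ are independent under both laws, so the likelihood ratio is
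$$\prod_j\frac{\int\ell_j\,d\mu_1}{\int\ell_j\,d\mu_0}=\prod_j\left(1+\frac{\frac15\int_{-1}^1\ell_j(x)P_L(x)\,dx}{\int\ell_j\,d\mu_0}\right).\tag{7}$$

By (6) and $\delta\le1/4$, clipping has no effect when $\chi_j\in[-1,1]$. On that interval,
$$\ell_j(x)=\ell_j(0)\,p_j(x),\qquad p_j(x)=\prod_{t\in T_j}(1+v_tx).$$
For real $v$ and complex $x$ we have $|1+vx|\le\exp(v\operatorname{Re}x+v^2|x|^2/2)$. So (6) gives $|p_j(x)|\le e$ whenever $|x|\le4$. By Cauchy's estimate, the coefficient of $x^q$ in $p_j$ has absolute value at most $e\,4^{-q}$.

This has two consequences. First, $p_j\ge1-e/3>0.09$ on $[-1,1]$, and so $\int\ell_j\,d\mu_0\ge\ell_j(0)/20$. Second, orthogonality gives
$$\Big|\int_{-1}^1p_jP_L\,dx\Big|\le2e\sum_{q\ge L}4^{-q}\le8\cdot4^{-L}.$$
Each factor in (7) is therefore at least $1-32\cdot4^{-L}\ge1-0.01/m$. Their product is at least $0.99$.

Combining the two steps with $\mathbb P_0(E_i)\le0.01$, we obtain
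$$\mathbb P_1(E_i^c)\ge0.99\,\mathbb P_0(\mathcal G\setminus E_i)\ge0.99\cdot0.94>0.9.\qquad∎$$

By Lemma 11, the hypothesis of Lemma 12 must fail. Lemma 9 then gives
$$N\ge\frac{q_0\,m^2AD}{200\,\delta^2}\ge c\,\frac{S^2A^{k+1}n^k}{\varepsilon^2\lambda^7},$$
where $c$ depends only on $k$. For visible simulations take $n=1$. For hidden simulations take the largest power of two that satisfies (4). These choices give the two bounds of the theorem. ∎

# D Proof of Proposition 4

Use the NDP of Appendix B with $\delta=32\varepsilon\le1/2$, and let $n$ be the largest power of two with $kn\le S/4$. Under $\mathbb P_0$ let $\xi=0$, and take $(i,z)$ from Lemma 9. Under $\mathbb P_1$ let $\xi_{ij}=e_z$ for every $j$, and leave the other tables at zero. Clipping has no effect in either case.

Under $\mathbb P_1$ we have $F_i=1$ and $F_{i'}=0$ for $i'\ne i$. By (3), every $\varepsilon$-optimal policy has $w_i\ge3/4$. A successful learner therefore has $\mathbb P_1(E_i)\ge2/3$, whereas $\mathbb P_0(E_i)\le0.01$. Pinsker's inequality and the chain rule, applied to the laws of the interaction, give
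$$\frac12\le\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_1)=\mathbb E_0\sum_{t\text{ at table }i}-\tfrac12\log\big(1-\delta^2g_t(z)^2\big)\le\delta^2\,\mathbb E_0Q_{iz}\le\frac{2\delta^2N}{mAD}.$$
Hence $N\ge mAD/(4\delta^2)\ge c\,(SA)^{k+1}/\varepsilon^2$. ∎
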